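# Convex cones whose Lagrangian regular representations all have nearly full dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a convex semi-infinite system can be if it must describe a given set and also admit Lagrangian saddlepoints. Any finite number of auxiliary variables is allowed. For every $n>10^4$ we exhibit a semialgebraic convex cone $M\subset\mathbb R^n$ with the following property. If a system of finite convex inequalities projects onto $M$ and is Lagrangian regular at a point above the origin, then its active subgradients at that point have Hausdorff dimension at least $n-100\sqrt n$. The index set and the dependence on the index are arbitrary. The bound persists when linear matrix inequalities of any size are not counted. The cone has a linear Slater representation of dimension at most $n-\sqrt n$, so for this cone the order $\sqrt n$ is exact.

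*Key words:* Semi-Infinite Programming, Lagrangian Saddlepoints, Farkas–Minkowski Systems, Extended Formulations, Hausdorff Dimension.

## 1. Introduction

Consider the convex Semi-Infinite Programming problem (SIP)

$$\text{Inf }\ \psi(z)\qquad\text{s.t.}\quad f_t(z)\le 0,\ t\in T,\tag{P}$$

where $\psi$ and the $f_t$ are finite convex functions on $\mathbb R^N$, and $T$ is any set. Let $S$ be the feasible set. For $\bar z\in S$, let $T(\bar z)$ be the set of active indices, and put
$$B(\bar z):=\bigcup_{t\in T(\bar z)}\partial f_t(\bar z).$$

López and Vercher [11] showed that an optimal point gives a Lagrangian saddlepoint under Slater's qualification, under Lagrangian regularity, and under the Farkas–Minkowski (F–M) qualification. They drew attention to the role of the dependence on $T$. For bounded Slater problems they also gave an F–M linearization by supporting hyperplanes, which for a body in $\mathbb R^n$ depends in general on $n-1$ parameters. Later work, such as [4], refined the conditions under which a *given* system has multipliers.

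Here the set is given and the system may be chosen. How many parameters does a description with saddlepoints need? If saddlepoints are not required, countably many linear inequalities always suffice. If they are required, auxiliary variables can still help greatly. The unit ball of $\mathbb R^n$ is the projection of the solution set of
$$2t\xi_i-t^2\le z_i\quad(-1\le t\le1,\ i=1,\dots,n),\qquad z_1+\dots+z_n\le1,$$
a Slater system with a one-dimensional index set. Scheiderer [16] has proved that finitely many three-dimensional second-order cone constraints describe, after projection, every compact convex semialgebraic set with Nash-smooth boundary of strictly positive curvature.

Known obstructions to such reformulations rest on the factorization principle of Yannakakis [19] and of Gouveia, Parrilo and Thomas [7]. Fawzi [5], Averkov [1] and Saunderson [14] exclude lifts over products of cones with short chains of faces. These results do not bound the number of parameters, since one-parameter systems can have arbitrarily long chains of faces. Scheiderer [15], and then Fawzi [6], gave convex semialgebraic sets with no semidefinite lift. Their proofs use the fact that such a lift would be semialgebraic. Li and Shu [10] use the dimension of the set of extreme inequalities to bound the size of a matrix inequality without auxiliary variables.

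Our main result, Theorem 4.5, applies to arbitrary convex systems. For $n>10^4$ it gives a cone $M\subset\mathbb R^n$ such that
$$\dim_H B(\bar z)\ \ge\ n-100\sqrt n$$
whenever $S$ projects onto $M$, the point $\bar z\in S$ projects to the origin, and one of the three qualifications above holds. If the constraints are differentiable, with gradients Lipschitz in $t$, the same bound holds for $\dim_H T$. Thus, in the worst case, no reformulation with saddlepoints saves a fixed fraction of the parameters used by the supporting hyperplanes. Linear matrix inequalities may be left out of the count, which strengthens the existence statement of [15] quantitatively.

The difficulty is that an arbitrary system offers nothing to differentiate. We show that complementarity along the translates of a curve itself forces the required smoothness. The passage from the Baire property to continuity is in the spirit of the regularity theory of functional equations [8]. The gain of derivatives comes from averaging over curves [3, 17]. We then rescale at a generic point, an idea due to Scheiderer [15].

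Section 2 defines the cones and lists the results we quote. Section 3 proves the smoothness theorem. Section 4 constructs a large family of objectives and derives the dimension bounds.

## 2. Notation and preliminary results

A prime denotes transposition and a star conjugate transposition. We identify $\mathbb C^b$ with $\mathbb R^{2b}$. The convex cone generated by $E$ is $K\{E\}$, and $\dim_H$ is Hausdorff dimension. A subset of an open set is *residual* if its complement there is meagre.

Saddlepoints refer to the Lagrangian $\psi+\sum_t\lambda_tf_t$, with $\lambda\ge0$ finitely supported. We use the three qualifications as defined in [11, Definitions 3.3, 3.6 and 4.2], and only through the following statement.

**Lemma 2.1** (Lemmas 3.1, 3.4 and Theorems 3.8, 4.3 in [11]). *Let $\bar z$ be optimal for* (P). *If $\bar z$ is Lagrangian regular, or if the Slater or the F–M qualification holds, then there is a saddlepoint $(\bar z,\lambda)$. If there is such a saddlepoint and $\psi(z)=c'z$ with $c\neq0$, then $-c\in K\{B(\bar z)\}$.*

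We also use these standard facts.

* **(F1)** A Borel map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set. A residual subset of a product of two open sets has residual sections over a residual set of points (Kuratowski–Ulam). See [9, §8].
* **(F2)** Let $\gamma:\mathbb R\to\mathbb R^m$ be a polynomial curve of degree $d$ lying in no affine hyperplane, and let $\chi\in C_c^\infty(\mathbb R)$. Then $\int e^{i\xi'\gamma(s)}\chi(s)\,ds=O(|\xi|^{-1/d})$ [17, Ch. VIII]. Hence $f\mapsto\int f(\cdot\pm\gamma(s))\chi(s)\,ds$ maps the Sobolev space $H^r$ into $H^{r+1/d}$.
* **(F3)** For $r\ge0$, a smooth function of finitely many locally bounded $H^r_{\rm loc}$ functions belongs to $H^r_{\rm loc}$ [18, §3.1].
* **(F4)** Locally Lipschitz maps do not increase $\dim_H$, and $\dim_H(\mathbb R^m\times E)=m+\dim_HE$ [12, Ch. 7–8]. A semialgebraic map is $C^1$ on the pieces of a finite partition into manifolds, so it does not increase the Hausdorff dimension of any subset of its domain. Taking the closure preserves the dimension of a semialgebraic set [2].

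**The cones.** Fix $b\ge2$. Write $u=(x,y,w)\in\mathbb R^2\times\mathbb C^b\times\mathbb R=\mathbb R^m$, where $m=2b+3$. Let $L_b$ be the real vector space of the polynomials
$$y^*A(x)y+\operatorname{Re}\big[(h_0(x)+wh_1(x))^*y\big]+c_0(x)+c_1(x)w+c_2(x)w^2 .$$
Here $A$ is a Hermitian $b\times b$ matrix polynomial of degree at most 2, the $h_i$ are $\mathbb C^b$-valued of degree at most 9, and the $c_i$ are real of degree at most 26. This space is invariant under translations of $u$ and under separate scalings of $x$ and $w$. Its dimension is
$$n_b=6b^2+220b+1134 .$$

Let $L_b^+$ be the cone of nonnegative polynomials in $L_b$. Let $\nu(u)$ be the functional $p\mapsto p(u)$ on $L_b$, and define the moment cone
$$M_b:=\operatorname{cl}K\{\nu(u),\ u\in\mathbb R^m\}\subset\mathbb R^{n_b}.$$
The linear functions that are nonnegative on $M_b$ are exactly the elements of $L_b^+$.

Every $p\in L_b$ is bounded in absolute value by a multiple of
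$$\omega:=(1+|x|^2)|y|^2+(1+w^2)(1+|x|^2)^{13}\in L_b .$$
Thus $\mathcal X:=\operatorname{cl}\{\nu(u)/\omega(u)\}$ is a compact semialgebraic set of dimension at most $m$, contained in the hyperplane $\langle\omega,\cdot\rangle=1$. Consequently $M_b=K\{\mathcal X\}$ is pointed and semialgebraic. It has nonempty interior because the $\nu(u)$ span the dual of $L_b$.

**Lemma 2.2.** *Let $S$ be closed and convex, and let $\pi$ be a linear map with $\nu(\mathbb R^m)\subset\pi(S)$. Then there is a Borel map $z:\mathbb R^m\to S$ with $\pi z(u)=\nu(u)$.*

**Proof.** The minimizer on $S$ of $|z|^2+k|\pi z-\nu(u)|^2$ is continuous in $u$. As $k\to\infty$, it converges to the point of least norm in $S\cap\pi^{-1}(\nu(u))$. ∎

## 3. Smoothness forced by complementarity

Call a polynomial curve $\gamma:\mathbb R\to\mathbb R^m$ *admissible* if it lies in no affine hyperplane and its first coordinate is a nonzero multiple of the parameter. Fix such a curve and put $\Gamma=\gamma(\mathbb R)$.

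A point $u$ and a translation $\tau$ are *neighbours* if $u\in\tau+\Gamma$. They are *rational neighbours* if $u\in\tau+\gamma(\mathbb Q)$. A *box* is a pair $(U,V)$ of open sets such that some $u\in U$ and $\tau\in V$ are neighbours. A *sub-box* is a box obtained by shrinking $U$ and $V$. A box is *reduced* if every point of either set has a neighbour in the other. Deleting the points without neighbours turns any box into a reduced one.

A *field* on a nonempty open set is a continuous map, defined on a dense $G_\delta$ subset, whose values are subspaces of $\mathbb R^N$ of a fixed dimension. We identify a subspace $\alpha$ with the orthogonal projection $P_\alpha$. A *$C^k$ field* is one that is defined everywhere and is of class $C^k$.

An *orthogonal pair* on $(U,V)$ consists of fields $\alpha$ on $U$ and $\beta$ on $V$ such that $\alpha(u)\perp\beta(\tau)$ for all neighbours in their domains. An *enlargement* is an orthogonal pair $(\tilde\alpha,\tilde\beta)$ on a sub-box, with $\tilde\alpha\supset\alpha$ and $\tilde\beta\supset\beta$ on residual sets.

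**Lemma 3.1.** *For every $k$, every orthogonal pair has an enlargement consisting of $C^k$ fields.*

**Proof.** Choose an enlargement $(\alpha,\beta)$, on a reduced box $(U,V)$, for which $\dim\alpha+\dim\beta$ is maximal. Maximality is preserved on passing to a sub-box or changing the fields on meagre sets.

*Step 1: spanning.* We claim that on every reduced sub-box $(U_1,V_1)$, for residually many $\tau\in V_1$,
$$\beta(\tau)^\perp=\sum\{\alpha(u):u\in U_1\text{ is a rational neighbour of }\tau\}.\tag{1}$$

For residually many $\tau$, all these neighbours lie in the domain of $\alpha$. Let $\tilde\beta(\tau)$ be the orthogonal complement of the right-hand side. It contains $\beta(\tau)$ and depends on $\tau$ in a Borel way. By continuity of $\alpha$, it is orthogonal to $\alpha(u)$ for every neighbour $u\in U_1$ in the domain of $\alpha$.

By (F1), $\tilde\beta$ is continuous on a dense $G_\delta$ set. If $\dim\tilde\beta>\dim\beta$ at a point of that set, then restricting to a neighbourhood of the point contradicts maximality. This proves (1). The statement with $\alpha$ and $\beta$ exchanged is proved in the same way.

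*Step 2: continuity.* Let $Z$ be the meagre set of points of $U$ or $V$ at which the corresponding field is undefined or its spanning identity fails. Let $G$ be the countable additive group generated by $\gamma(\mathbb Q)$. Choose $u^0\in U\setminus(Z+G)$.

Build a finite tree with root $u^0$ and all leaves at depth $m$, whose nodes lie alternately in $U$ and $V$. The children of a node are finitely many rational neighbours, at least one, whose subspaces span the orthogonal complement of the subspace at that node. This is possible because all nodes lie in $u^0+G$ and so avoid $Z$.

Now let the root $u$ vary, together with the list $\theta$ of curve parameters on the edges. The node $\iota$ moves to $u+\sigma_\iota(\theta)$, where $\sigma_\iota$ is an alternating sum of values of $\gamma$. We keep $(u,\theta)$ in a small neighbourhood $\mathcal U\times\mathcal T$ of its initial value.

Suppose that all nodes lie in the domains of their fields. The subspace at a parent is then the spectral subspace, for the eigenvalues near zero, of the sum of the projections at its children. Indeed, it lies in the kernel of that sum and has the dimension of that spectral subspace. Composing these operations gives a map $\Phi$, continuous near the initial leaf subspaces, such that
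$$\alpha(u)=\Phi(\text{subspaces at the leaves }u+\sigma_\iota(\theta)).\tag{2}$$
By (F1), there is a dense $G_\delta$ set $R\subset\mathcal U$ such that, for each $u\in R$, all nodes lie in the domains for residually many $\theta$.

For a leaf $\iota$, the map $\sigma_\iota$ depends on $m$ independent parameters. Its Jacobian is $\pm\det(\dot\gamma(s_1),\dots,\dot\gamma(s_m))$, a nonzero polynomial. Hence preimages of meagre sets under $\sigma_\iota$ are meagre.

Let $u^*\in\mathcal U$ be arbitrary, and let $u_j\to u^*$ with $u_j\in R$. We can choose one $\theta$ such that (2) holds for every $u_j$ and all the leaves $u^*+\sigma_\iota(\theta)$ lie in the domains. Then (2) shows that $\alpha(u_j)$ converges. This holds for every such sequence, so $\alpha|_R$ extends continuously to $\mathcal U$.

Repeat the argument for $\beta$ on the smaller box. We obtain a sub-box on which both fields are defined and continuous everywhere. Neighbouring pairs in the original domains are dense among all neighbouring pairs, so orthogonality persists.

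*Step 3: differentiability.* Suppose that $P_\alpha\in H^r_{\rm loc}(U_1)$ on a reduced sub-box $(U_1,V_1)$. By Step 2 we may start with $r=0$. Choose $\tau^0\in V_1$ satisfying (1), and finitely many parameters $s_i$ for which the spaces $\alpha(\tau^0+\gamma(s_i))$ already span $\beta(\tau^0)^\perp$.

Take $\chi\ge0$ in $C_c^\infty(\mathbb R)$, positive at the $s_i$, with $\tau^0+\gamma(\operatorname{supp}\chi)\subset U_1$. For $\tau$ near $\tau^0$, put
$$J(\tau):=\int P_\alpha(\tau+\gamma(s))\chi(s)\,ds .$$
This matrix is continuous and positive semidefinite. It belongs to $H^{r+1/d}_{\rm loc}$ by (F2). Its kernel contains $\beta(\tau)$, with equality at $\tau^0$ and hence nearby.

Thus $P_\beta$ is a spectral projection of $J$, depending smoothly on $J$. By (F3), $P_\beta\in H^{r+1/d}_{\rm loc}$ near $\tau^0$. Exchange the roles of the two fields and repeat. After finitely many steps, both belong to $H^r_{\rm loc}$ on a sub-box, with $r>k+m/2$. They are then of class $C^k$. ∎

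The next result gives a single smooth field that serves for all admissible curves. This will allow us to shrink a curve without losing control of derivatives.

**Theorem 3.2.** *Let $a:\mathbb R^m\to\mathbb R^N$ be Borel, and let $k_0\ge1$. There are a nonempty open set $U$, a dense $G_\delta$ set $U_0\subset U$, and orthogonal projections $\Pi(u)$ of class $C^{k_0}$ on $U$, such that $a|_{U_0}$ is continuous, $\Pi a=a$ on $U_0$, and the following holds.*

*For each admissible curve $\Gamma$ there is a residual set of $\tau\in\mathbb R^m$ such that, for every $e\in\mathbb R^N$:*

(i) *if $e'a=0$ on $\tau+\Gamma$, then $\Pi e=0$ on $(\tau+\Gamma)\cap U$;*

(ii) *if, in addition, $e'a\ge0$ on $\mathbb R^m$, then the first derivatives of $\Pi e$ vanish on $(\tau+\Gamma)\cap U$.*

**Proof.** Let $r(k)$ be the least dimension of a $C^k$ field, on any nonempty open set, that contains $a(u)$ for residually many $u$. The sequence $r(k)$ is nondecreasing and bounded by $N$. Choose $k\ge k_0$ with $r(k)=r(k+1)$, and let $\Pi$ be a $C^{k+1}$ field of this dimension on an open set $U$ that contains $a$ residually. By (F1), a set $U_0$ as in the statement exists.

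Fix $\Gamma$ and a square matrix function $Q$ of class $C^k$ on $U$. We claim that, for residually many $\tau$ and all $e$,
$$e'Qa=0\ \text{ on }(\tau+\Gamma)\cap U_0\quad\Longrightarrow\quad e'Q\Pi=0\ \text{ on }(\tau+\Gamma)\cap U.\tag{3}$$

Put $\alpha_0(u)=\mathbb R\,Q(u)a(u)$. Let $\beta_0(\tau)$ be the space of all $e$ satisfying the left-hand side of (3). For residually many $\tau$, this space is determined by the rational neighbours of $\tau$, so $\beta_0$ is Borel on a residual set. By (F1), every box whose first set lies in $U$ has a sub-box on which $(\alpha_0,\beta_0)$ restricts to an orthogonal pair. Lemma 3.1 gives a $C^k$ enlargement $(\alpha,\beta)$ on a further sub-box $(U_1,V_1)$.

Consider the subspaces
$$\{v\in\operatorname{range}\Pi(u):\ Q(u)v\in\alpha(u)\}.$$
They are the kernels of a $C^k$ matrix function. On a dense open subset of $U_1$ they therefore form, locally, $C^k$ fields. They contain $a(u)$ residually. By the minimality of $r(k)$, they equal $\operatorname{range}\Pi(u)$ on that dense open set.

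By continuity, $\operatorname{range}(Q\Pi)\subset\alpha$ throughout $U_1$. Hence, for $\tau\in V_1$ outside a meagre set, the space $\beta_0(\tau)\subset\beta(\tau)$ is orthogonal to $\operatorname{range}Q(u)\Pi(u)$ at every neighbour $u\in U_1$.

Apply this to all boxes formed from a countable base of open sets. The pairs $(\tau,s)$ with $(\tau+\gamma(s),\tau)$ in one of the resulting sets $U_1\times V_1$ form a dense open subset of $\{(\tau,s):\tau+\gamma(s)\in U\}$. By (F1), for residually many $\tau$, the conclusion of (3) holds on a dense subset of $(\tau+\Gamma)\cap U$. Continuity then proves (3).

Taking $Q=I$ gives (i). For (ii), let $u\in(\tau+\Gamma)\cap U_0$. Since $\Pi(u)e=0$, for $u+h\in U_0$ we have
$$0\le e'a(u+h)=e'\Pi(u+h)a(u+h)=\sum_i h_i\,e'(\partial_i\Pi)(u)\,a(u)+o(|h|).$$
As $U_0$ is dense, every coefficient $e'(\partial_i\Pi)a$ vanishes at $u$. Applying (3) with $Q=\partial_i\Pi$ and transposing gives $\Pi(\partial_i\Pi)e=0$ on $(\tau+\Gamma)\cap U$. Finally, differentiating $\Pi^2=\Pi$ gives, on that set,
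$$(\partial_i\Pi)e=(\partial_i\Pi)\Pi e+\Pi(\partial_i\Pi)e=0.\qquad∎$$

## 4. Dimension bounds; Lagrangian regular representations

We first need two lemmas, which provide a large family of polynomials in $L_b^+$ with many curves of zeros. Put
$$X(s):=(s,s^5).$$
Let $\mathcal H$ be the space of Hermitian $b\times b$ matrix polynomials in $x\in\mathbb R^2$ of degree at most 2. Its real dimension is $6b^2$.

**Lemma 4.1.** *There is a nonempty open semialgebraic set $\Omega\subset\mathcal H$, invariant under positive scaling, such that every $A\in\Omega$ has the following properties.*

(i) *$A(x)\succeq\delta(1+|x|^2)I$ for some $\delta>0$ and all $x\in\mathbb R^2$, and $\det A(X(s))$ has $10b$ simple nonreal roots.*

*Let $\zeta_1,\dots,\zeta_{5b}$ be the roots in the upper half-plane. Choose any nonzero $y_j\in\ker A(X(\zeta_j))$, and set*
$$Y(s):=\sum_{j=1}^{5b}\frac{y_j}{s-\zeta_j}.\tag{4}$$

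(ii) *On rows $r(x)$ of $b$ complex polynomials of degree at most 2, the map $r\mapsto(r(X(\zeta_j))y_j)_j$ is onto $\mathbb C^{5b}$. Its kernel is spanned by the rows of $A$.*

(iii) *If $R(x)$ is a real symmetric $2b\times2b$ matrix polynomial of degree at most 2, and $R(X(s))Y(s)$ is a polynomial in the real variable $s$, then $R$ is a real multiple of $A$.*

(iv) *If the row $r(x)$ has degree at most 1, and $\operatorname{Re}[r(X(s))Y(s)]$ is a polynomial in the real variable $s$, then $r=0$.*

**Proof.** Start with $A^0=\operatorname{diag}(l+x_1^2+x_2^2)_{l=1}^b$. The polynomials $l+s^2+s^{10}$ have no real roots, and no two have a common root. Their roots are simple, because $|s^2+s^{10}|<1$ at every zero of $2s+10s^9$. Thus (i) holds at $A^0$.

For each $l$, the five roots in the upper half-plane give five distinct points of the irreducible conic $l+x_1^2+x_2^2=0$. By Bézout's theorem, a quadratic polynomial vanishing at these points is a multiple of $l+x_1^2+x_2^2$. So (ii) holds at $A^0$.

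Property (i) and the surjectivity in (ii) persist near $A^0$. The kernel then has dimension $b$ and contains the $b$ independent rows of $A$. Hence (ii) persists too.

Next consider two conditions, in which $W$ is a constant complex matrix:
$$WA\text{ Hermitian}\ \Rightarrow\ W\in\mathbb RI,\qquad WA\text{ symmetric}\ \Rightarrow\ W=0.\tag{5}$$
These are maximal-rank conditions, so they hold on a Zariski open subset of $\mathcal H$. To see that it is nonempty, let the coefficients of $A$ include $I$, $\operatorname{diag}(1,\dots,b)$, the all-ones matrix, and a nonzero purely imaginary Hermitian matrix. In either case of (5), $W$ commutes with the second and third of these and is therefore scalar. It is real in the first case. In the second, the fourth coefficient forces $W=0$.

Let $\Omega$ consist of the positive multiples of a small open ball, near $A^0$, on which (i), (ii) and (5) hold.

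For (iii), write $Ry=R_1y+R_2\bar y$, with $R_1$ Hermitian and $R_2$ complex symmetric. The residues at the $\zeta_j$ and at their conjugates vanish separately. By (ii), $R_1=W_1A$ and $\overline{R_2}=W_2A$ for constant matrices $W_1,W_2$. Now apply (5).

For (iv), the same residue argument shows that $r$ is a constant combination of the rows of $A$. The coefficient of $x_2^2$ in $A$ is invertible, so this combination is zero. ∎

**Lemma 4.2.** *Let $A\in\Omega$, and let $Y$ be as in* (4). *There is a polynomial*
$$p_A(x,y,w)=y^*A(x)y-2w\operatorname{Re}[h(x)^*y]+c(x)w^2\ \in L_b^+$$
*that vanishes at $(X(s),wY(s),w)$ for all real $s,w$.*

**Proof.** Put $g(x)=x_2-x_1^5$ and $h_0(s)=A(X(s))Y(s)$. The latter is a polynomial of degree at most 9. Set
$$h(x)=h_0(x_1)+g(x)h_1(x),\qquad \sigma=h^*A^{-1}h,$$
where the vector $h_1$, of degree at most 2, will be chosen below. For real $s$,
$$c_0(s):=\sigma(X(s))=h_0(s)^*Y(s),$$
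$$c_1(s):=\partial_{x_2}\sigma(X(s))=2\operatorname{Re}[h_1(X(s))^*Y(s)]-Y(s)^*\,\partial_{x_2}A(X(s))\,Y(s).$$

Both are rational functions with real coefficients. The function $c_0$ has no poles in the lower half-plane. It is therefore a polynomial, of degree at most 8.

The function $c_1$ has at most simple poles, at the $\zeta_j$ and their conjugates. The row polynomial $r=h_1^*$ contributes $r(X(\zeta_j))y_j$ to the residue at $\zeta_j$. By Lemma 4.1(ii), we can choose $h_1$ to cancel all these residues. Then $c_1$ is a polynomial of degree at most 9.

The function $\rho=\sigma-c_0(x_1)-g\,c_1(x_1)$ vanishes on $\{g=0\}$, as does $\partial_{x_2}\rho$. By Lemma 4.1(i), both $\rho$ and $\partial_{x_2}^2\rho$ are $O((1+|x|^2)^8)$. Use Taylor's formula in $x_2$ where $|g|\le1$, and the bound on $\rho$ elsewhere. This gives $\rho\le Cg^2(1+|x|^2)^8$ for some constant $C$. Define
$$c=c_0(x_1)+g\,c_1(x_1)+Cg^2(1+|x|^2)^8 .$$
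Then $\deg c\le26$, and $c\ge\sigma$ with equality on $\{g=0\}$. The lemma follows from
$$p_A=(y-wA^{-1}h)^*A\,(y-wA^{-1}h)+(c-\sigma)w^2.\qquad∎$$

We can now bound the size of any family of nonnegative functions that, together with squares, generates $L_b^+$ within a finite-dimensional function space.

**Theorem 4.3.** *Let $a:\mathbb R^m\to\mathbb R^N$ be Borel. Let $E\subset\mathbb R^N$ be any set with $e'a\ge0$ for all $e\in E$. Suppose that every $p\in L_b^+$ is a finite sum of functions of the two forms*
$$\lambda\,e'a\quad(\lambda\ge0,\ e\in E),\qquad\qquad(e'a)^2\quad(e\in\mathbb R^N).$$
*Then $\dim_HE\ge q_b:=6b^2-2b-4$.*

**Proof.** Projecting $E$ onto the span of $a(\mathbb R^m)$, we may assume that this span is $\mathbb R^N$. Take $U$, $U_0$ and $\Pi$ from Theorem 3.2, with $k_0=17$. Fix an open ball $D$, with closure in $U$, such that $a$ is bounded on $D\cap U_0$.

Let $\Omega_1=\{A\in\Omega:A_{11}(0)=1\}$, a set of dimension $6b^2-1$. Fix $A\in\Omega_1$, with $Y$ and $p_A$ as above. We shall recover $A$ from one element of $E$, one translation, and discrete data.

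*Step 1: a rescaled polynomial.* Let $\varepsilon$ be the reciprocal of a large integer, and put
$$p^\varepsilon(x,y,w)=\varepsilon^2p_A(x/\varepsilon,\ y,\ \varepsilon^{12}w).$$
Since $\deg h\le9$ and $\deg c\le26$, the coefficients of $p^\varepsilon$ remain bounded as $\varepsilon\to0$. This polynomial vanishes at all the points
$$(\varepsilon X(s),\ \varepsilon^{12}wY(s),\ w).\tag{6}$$

For rational $\mu\ne0$, substitute $w=\mu(1+s^2)^3\prod_j|s-\zeta_j|^2$ in (6). This gives a polynomial curve $\Gamma_\mu$, which is admissible. Indeed, its $y$- and $w$-coordinates are divisible by $(1+s^2)^3$. In an affine relation among its coordinates, the combination of $1,s,s^5$ must therefore vanish. After division by $w$, Lemma 4.1(iv) shows that the rest of the relation is trivial.

Let $v\in\mathbb R^m$ have $x=0$, $y=(1,0,\dots,0)$ and $w=0$. Choose $\tau\in D\cap U_0$ such that the conclusions of Theorem 3.2 hold for every $\Gamma_\mu$, and $\tau+v/j\in U_0$ for all large integers $j$. These are countably many residual conditions.

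By hypothesis,
$$p^\varepsilon(u-\tau)=\sum_i e_i'a(u)+\sum_l(\tilde e_l'a(u))^2,\qquad e_i\in\mathbb R_+E.\tag{7}$$
All the terms lie in a fixed finite-dimensional space of functions. By Carathéodory's theorem, we may take their number bounded independently of $\varepsilon$.

Each term lies between zero and the left-hand side. Evaluating at $N$ fixed points where the values of $a$ form a basis shows that the $e_i$ and $\tilde e_l$ are bounded independently of $\varepsilon$ and $\tau$. Each term also vanishes on every $\tau+\Gamma_\mu$.

Let $F$ denote a component of $\Pi(\tau+\cdot)e$, where $e$ is one of the vectors in (7). Its derivatives up to order 17 are uniformly bounded in a fixed neighbourhood of zero. By Theorem 3.2 and the density of the values of $\mu$, the function $F$ vanishes at the points (6) with $|s|\le1$ and $|w|$ small. If $e$ is one of the $e_i$, so does $\nabla F$.

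All $O$-constants below may depend on $A$ and $Y$, but not on $\varepsilon$ or $\tau$.

*Step 2: the squares are negligible.* Let $e=\tilde e_l$. Differentiating $F=0$ along (6) with respect to $w$, at $w=0$, gives
$$\partial_yF(\varepsilon X(s),0,0)\,Y(s)=-\varepsilon^{-12}\,\partial_wF(\varepsilon X(s),0,0),\qquad|s|\le1 .$$
By Taylor expansion to order 14 in $x$, the right-hand side is within $O(\varepsilon^3)$ of a polynomial in $s$ of degree at most 70. Also $\partial_yF(\varepsilon x,0,0)=\ell(x)+O(\varepsilon^2)$ for bounded $x$, where $\ell$ is affine in $x$.

Consider the linear map that sends $\ell$ to the class of $\ell(X(s))Y(s)$ in $C[-1,1]$ modulo polynomials of degree at most 70. Its domain is finite-dimensional, it does not depend on $\varepsilon$, and it is injective by Lemma 4.1(iv). Therefore $\ell=O(\varepsilon^2)$, and so $\partial_yF(0)=O(\varepsilon^2)$.

We have $e'a=a'\Pi e$ on $U_0$, the map $a|_{U_0}$ is continuous, and $F(0)=0$. It follows that
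$$\lim_{j\to\infty}j^2\big(\tilde e_l'a(\tau+v/j)\big)^2=O(\varepsilon^4).\tag{8}$$

*Step 3: the other terms reproduce $A$.* Let $e=e_i$, and put $H(x)=\partial_y^2F(\varepsilon x,0,0)$. Differentiating $\partial_yF=0$ along (6) gives
$$H(X(s))\,Y(s)=-\varepsilon^{-12}\,\partial_w\partial_yF(\varepsilon X(s),0,0),\qquad|s|\le1.\tag{9}$$
Again the right-hand side is within $O(\varepsilon^3)$ of a polynomial of degree at most 70. For bounded $x$, we have $H=R+O(\varepsilon^3)$, where $R$ is a real symmetric matrix polynomial of degree at most 2.

By Lemma 4.1(iii), the linear map that sends $R$ to the class of $R(X(s))Y(s)$ has kernel $\mathbb RA$. Hence there is a real number $\kappa_F$ such that
$$H(x)=\kappa_FA(x)+O(\varepsilon^3),\qquad x\in[-1,1]^2.\tag{10}$$

Let $\kappa$ be the largest $|\kappa_F|$ over all the $e_i$ and all components, with $\kappa=0$ if there are no such terms. Since $F(0)=0$ and $\nabla F(0)=0$,
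$$\lim_{j\to\infty}j^2\,e_i'a(\tau+v/j)=O(\kappa+\varepsilon^3).$$
On the other hand, $j^2p^\varepsilon(v/j)=\varepsilon^2A_{11}(0)=\varepsilon^2$. Thus (7) and (8) give $\varepsilon^2=O(\kappa+\varepsilon^3)$.

For small $\varepsilon$, some $|\kappa_F|$ is therefore at least a fixed positive multiple of $\varepsilon^2$. For this $F$, (10) shows that $H(X(s))$ is invertible for $|s|\le1$. By (9),
$$Y(s)=-\varepsilon^{-12}\big[(\partial_y^2F)^{-1}\,\partial_w\partial_yF\big](\varepsilon X(s),0,0).\tag{11}$$
The right-hand side is unchanged when $e_i$ is rescaled. We may thus take $F$ to be a component of $\Pi(\tau+\cdot)e$ with $e\in E$.

*Step 4: counting dimensions.* Fix distinct $s_1,\dots,s_{10b}\in[-1,1]$, and call $(Y(s_i))_i$ the *sample* of $Y$. For a fixed $\varepsilon$ and a fixed component, (11) at these points defines a $C^1$ map of $(\tau,e)$ on an open subset of $\mathbb R^m\times\mathbb R^N$. This map does not depend on $A$, and there are countably many such maps. By (F4), the samples obtained as $A$ ranges over $\Omega_1$ form a set of Hausdorff dimension at most $m+\dim_HE$.

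Two functions of the form (4) with the same sample coincide, because the numerator of their difference has degree less than $10b$. By Lemma 4.1(iii), $Y$ determines $A\in\Omega_1$. The relation between $A$ and its possible samples is semialgebraic, so $A$ is a semialgebraic function of the sample. By (F4),
$$6b^2-1\le m+\dim_HE .$$
Since $m=2b+3$, this is the assertion. ∎

The following bound goes in the opposite direction.

**Lemma 4.4.** *$M_b$ is the solution set of a system $\{-\langle p,\xi\rangle\le0,\ p\in T\}$ that satisfies Slater's qualification, where $T\subset L_b^+$ is a compact semialgebraic set of dimension at most $n_b-\sqrt{n_b}$.*

**Proof.** Let $T^e$ be the set of unit vectors that generate exposed rays of $L_b^+$, and let $T=\operatorname{cl}T^e$. By Straszewicz's theorem [13, Theorem 18.6], $T$ generates $L_b^+$. So the system describes $M_b$, and every interior point of $M_b$ is strictly feasible.

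Write $n=n_b$ and $q=\dim T=\dim T^e$. Let $p$ belong to a $q$-dimensional semialgebraic $C^1$ cell of $T^e$. A point of $\mathcal X$ annihilated by $p$ is also annihilated by the tangent space of the cell at $p$, since $p$ minimizes the pairing with that point. Hence these points span a space of dimension at most $n-1-q$.

Choose $n-1-q$ of them that span this space, allowing repetitions. Because $p$ is exposed, it is the only unit vector of $L_b^+$ that annihilates the chosen points. The cell is therefore a semialgebraic image of a subset of $\mathcal X^{\,n-1-q}$, and $q\le m(n-1-q)$. Since $m+1\le\sqrt n$,
$$q\le n-1-\frac{n-1}{m+1}\le n-\sqrt n.\qquad∎$$

Call $T_1\subset T$ a *semidefinite part* of the system in (P) if there is an affine symmetric matrix function $G(z)$, positive semidefinite on $S$, such that $f_t(z)=-c_t'G(z)c_t$ for $t\in T_1$ and suitable vectors $c_t$. Any finite collection of linear matrix inequalities can be written in this way. The set $T_1$ may be empty.

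**Theorem 4.5.** *For every $n>10^4$ there is a closed, pointed, semialgebraic convex cone $M\subset\mathbb R^n$, with nonempty interior, that has the following properties.*

(a) *Let $\{f_t(z)\le0,\ t\in T\}$ be any system of finite convex inequalities, in any $\mathbb R^N$, with solution set $S$ and a semidefinite part $T_1$. Let $\pi$ be linear with $\pi(S)=M$, and let $\bar z\in S$ satisfy $\pi\bar z=0$. Suppose that, for every linear function $\ell$ nonnegative on $M$, the objective $\ell\circ\pi$ has a Lagrangian saddlepoint $(\bar z,\lambda)$. Then*
$$\dim_H\bigcup_{t\in T(\bar z)\setminus T_1}\partial f_t(\bar z)\ \ge\ n-100\sqrt n .$$
*The saddlepoint hypothesis holds if $\bar z$ is Lagrangian regular, or if the system satisfies the Slater or the F–M qualification.*

(b) *$M$ is the solution set of a linear system $\{t'\xi\le0,\ t\in T\}$ that satisfies Slater's qualification, with $T\subset\mathbb R^n$ compact and $\dim_HT\le n-\sqrt n$.*

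**Proof.** Choose $b$ with $n_b\le n<n_{b+1}$, and put $M=M_b\times\mathbb R_+^{\,n-n_b}$. Part (b) follows from Lemma 4.4 by adding finitely many inequalities.

For (a), compose $\pi$ with the projection onto the first factor, and continue to call the result $\pi$. Take $z(u)$ from Lemma 2.2. Let $p\in L_b^+$ be nonzero. The objective $\langle p,\pi z\rangle$ is minimized on $S$ at $\bar z$, with value zero. Lemma 2.1 gives the last assertion of (a). It also gives finitely many $\lambda_i\ge0$ and $v_i\in\partial f_{t_i}(\bar z)$, with $t_i\in T(\bar z)$, such that
$$p(u)=\langle p,\pi(z(u)-\bar z)\rangle=\sum_i\lambda_i\,(-v_i)'(z(u)-\bar z).$$

Each summand is nonnegative, because $v_i'(z-\bar z)\le f_{t_i}(z)\le0$ on $S$. If $t_i\in T_1$, the summand equals $\lambda_i|G(z(u))^{1/2}c_{t_i}|^2$.

Let $a(u)$ consist of $z(u)-\bar z$ and the entries of $G(z(u))^{1/2}$. Let $E$ consist of the vectors $(-v,0)$, where $v\in\partial f_t(\bar z)$ and $t\in T(\bar z)\setminus T_1$. Theorem 4.3 gives $\dim_HE\ge q_b$. Finally, $\sqrt{n_b}\ge2.4b+33$, so
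$$n-q_b\le n_{b+1}-q_b=234b+1364\le100\sqrt n.\qquad∎$$

**Corollary 4.6.** *Under the hypotheses of Theorem 4.5(a), suppose that $T\setminus T_1$ is a metric space, that the corresponding $f_t$ are differentiable at $\bar z$, and that $t\mapsto\nabla f_t(\bar z)$ is Lipschitz on $T\setminus T_1$. Then $\dim_H(T\setminus T_1)\ge n-100\sqrt n$.*

**Proof.** The set in Theorem 4.5(a) is a Lipschitz image of a subset of $T\setminus T_1$. ∎

Theorem 4.3 also has a dual consequence, which needs no constraint qualification. Write $\mathbb S^k_+$ for the cone of positive semidefinite matrices of order $k$.

**Corollary 4.7.** *Suppose that $L_b^+=\pi\big(V\cap(C\times\mathbb S_+^k)\big)$, where $\pi$ is linear, $V$ is a linear subspace, and $C$ is a closed pointed convex cone in a finite-dimensional space. Then the unit generators of the extreme rays of $C$ have Hausdorff dimension at least $q_b\ge n_b-100\sqrt{n_b}$.*

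**Proof.** Replace the product by its smallest face containing the intersection, and work in the span of that face. This face is the product of a face of $C$ and a semidefinite cone. We may therefore assume that $V$ meets the interior of the product.

The functional $\nu(u)\circ\pi$ is nonnegative on the intersection. By [13, Corollary 16.4.2], it agrees on $V$ with a functional $(a_1(u),G(u))$ that is nonnegative on the whole product. The proof of Lemma 2.2 allows a Borel choice.

Write $p\in L_b^+$ as $\pi(c,W)$, with $(c,W)$ in the intersection. Then
$$p(u)=c'a_1(u)+\operatorname{tr}(G(u)W).$$
The vector $c$ is a nonnegative combination of extreme generators of $C$. The trace is a sum of squares of linear forms in the entries of $G(u)^{1/2}$. Apply Theorem 4.3 with $a=(a_1,G^{1/2})$. ∎

**Remarks.**

(a) The saddlepoint hypothesis cannot be omitted. A countable dense subfamily of the system in Theorem 4.5(b) still describes $M$.

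(b) In Corollary 4.6, continuity cannot replace the Lipschitz condition. A continuous map of $[0,1]$ onto a compact base of the polar cone of $M$ gives a Slater system indexed by an interval.

(c) For nondifferentiable constraints it is necessary to measure subgradients rather than indices, since a Slater system can be replaced by its single supremum function.

(d) Theorem 4.5 determines the order of the possible saving for the cones constructed here. We have not proved that a saving of order $\sqrt n$ is available for every closed convex set in $\mathbb R^n$.
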